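# Learning Trees from Strings up to Bounded Error: Universal Grammars for Substitutable and Finitary Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong learning algorithms recover the trees of one canonical grammar for each language. We ask what can be learned about the trees when the data come from an arbitrary context-free grammar. Call a language *finitary* if each context accepts only finitely many congruence classes; all substitutable languages are finitary. We prove that every finitary context-free language has a finite *universal* grammar. For each parse tree of any other context-free grammar for the language, the universal grammar has a parse tree in which every original constituent is a concatenation of boundedly many constituents. The bound depends on the other grammar but not on the sentence.

We also give, for every context-free language, a polynomial time parser whose output has a bounded number of crossing brackets per constituent against each context-free grammar for the language. For finitary languages this parser is maximal up to constants, and we characterise exactly when the structure it omits is finite-state. For substitutable context-free languages this criterion is decidable, and both the universal grammar and the parser can be learned from positive data in polynomial time, from a sample polynomial in the size and thickness of the target.

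## 1 Introduction

We present an algorithm that learns from strings, and whose guarantee concerns the trees of the grammar that actually generated them. The language must be substitutable, but the grammar can be any context-free grammar for it. The price is an error that is bounded independently of the length of the sentence. We first define what it means to recover trees up to such an error, then prove the structural results that make it possible, and finally give the algorithm.

Our starting point is Clark (2013), who gave a strong learner for the substitutable languages with finitely many prime congruence classes. He observed that a strongly learnable class can contain only one grammar for each language, up to isomorphism, and he accordingly targets a canonical grammar. In his discussion he asks why this grammar should be preferred to the many others. The underlying question is how much the grammars for a language have in common. We prove three things about it.

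1. **The possible trees are finitely generated.** A finitary context-free language has a single finite grammar that simulates the trees of all its context-free grammars, each up to bounded regrouping. Its nonterminals are congruence classes, and the finitary languages are exactly the context-free languages with a grammar of this kind (Theorem 1).
2. **The shared structure can be computed.** Any grammar for a context-free language yields a parser that agrees with all the others up to bounded crossing. For finitary languages no such parser finds more than a constant factor more nesting (Theorem 2).
3. **There is an exact criterion for this to be a full parse.** For finitary languages the parser omits only finite-state structure if and only if a distributional condition on overlapping substrings holds (Theorem 3).

Theorem 4 turns these into a learning result for all context-free grammars that generate substitutable languages.

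### 1.1 Strong learning and structural equivalence

Clark's result has been extended to other canonical forms (Clark, 2015a; Coste and Nicolas, 2019; Kuriyama, 2026), and there are related results for anchored probabilistic grammars (Clark and Fijalkow, 2020). These recover the target's trees only when the target has the prescribed form. Clark (2015b) maps every grammar for a language into its syntactic concept lattice, but that lattice is infinite unless the language is regular. The universal grammars of Melliès and Zeilberger (2024) are universal in a different sense: the trees are fixed and the strings vary.

Relations between grammars that are weaker than isomorphism have a long history. They include structural equivalence (Paull and Unger, 1968), covers (Gray and Harrison, 1972), and the topological notions of Kuroda (1987), whose motivation is closest to ours. The idea that a language constrains the trees of all its grammars underlies work on iterating pairs (Boasson, 1976) and on context-free groups (Muller and Schupp, 1983). We know of no earlier counterpart of Theorems 1–4.

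### 1.2 Linguistics

Berwick et al. (2011) object to distributional learning on the ground that it yields strings, whereas a grammar must also assign structures. Our results measure the gap between the two for the languages we consider. In some of them the strings fix the recursive structure up to bounded error. In others, including one of Clark's examples, they provably do not.

## 2 Notation

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty string. A language is a nonempty set $L\subseteq\Sigma^+$, and its elements are *sentences*. We write $\mathrm{Sub}(L)$ for the set of nonempty substrings of sentences.

A context is a pair $(l,r)$ of strings, and its length is $|lr|$. A nonempty string $u$ *fills* $(l,r)$ if $lur\in L$. Nonempty strings are congruent, $u\equiv v$, if they fill the same contexts. A *class* is the congruence class $[u]\subseteq\Sigma^+$ of some $u\in\mathrm{Sub}(L)$. A language is *substitutable* if any two fillers of the same context are congruent.

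**Definition 1.** A set of strings is *narrow* if it is contained in a finite union of classes. A language is *finitary* if, for every context, the set of its fillers is narrow.

Regular and substitutable languages are finitary. So are the $k,l$-substitutable languages (Yoshinaka, 2008) and the $h$-substitutable languages (Kuriyama, 2026), directly from their definitions. So are the visibly pushdown languages of well-matched strings: a filler of $(l,r)$ has at most $|lr|$ unmatched brackets, and the well-matched stretches between them fall into finitely many congruence classes (Alur et al., 2005).

Whenever convenient we enlarge a narrow set to a finite union of classes. We use the next lemma constantly.

**Lemma 1.** *Let $L$ be finitary and $X,Y,Z$ narrow. Then $XY\cap\mathrm{Sub}(L)$ is narrow, and so is*
$$\{y\in\Sigma^+ \mid xyz\in Y \text{ for some } x\in X\cup\{\lambda\},\ z\in Z\cup\{\lambda\}\}.$$

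*Proof.* The first claim holds because $\equiv$ is a congruence. For the second, replace $x$ and $z$ by fixed representatives $x',z'$, and let $(l,r)$ be a fixed context for the class of $xyz$. Then $y$ fills $(lx',z'r)$, and only finitely many such contexts arise. □

### 2.1 Context-free grammars

A context-free grammar (CFG) $G$ has a finite set $N$ of nonterminals, a set of start symbols, and no empty productions. We assume that every nonterminal occurs in some parse tree. We write $\mathcal L(G)$ for the language and $\mathcal L(G,A)$ for the strings derived from $A$. The *thickness* of $G$ is the maximum over $A$ of the length of a shortest string in $\mathcal L(G,A)$. We use the standard closure and decidability results for CFGs freely (Ginsburg, 1966).

An *extended* CFG has, for each nonterminal, a regular set of nonempty right hand sides. Its trees may contain flat lists of any length.

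## 3 Trees

An *interval* $[i,j]$ of a string of length $n$, with $0\le i<j\le n$, consists of its letters $i+1,\dots,j$. It is a *unit* if $j=i+1$. We say that an interval belongs to a set of strings if the substring it spans does. Two intervals *cross* if they share a letter and neither contains the other.

A *bracketing* is a set of pairwise noncrossing intervals, called *brackets*, that includes $[0,n]$ and all the units. It is a tree under inclusion, and it is *binary* if every bracket other than a unit has two children. We identify a parse tree with its bracketing, and call its brackets *constituents*. We also bracket sequences of strings, treating each term as a unit.

**Definition 2.** A bracketing $U$ *simulates* a bracketing $T$ of the same string *with width $C$* if every bracket of $T$ is a concatenation of at most $C$ brackets of $U$.

For example, a left branching tree on $n\geq 3$ letters simulates a right branching tree only with width at least $n-1$.

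## 4 Learning models

A grammar can assign arbitrary trees to finitely many sentences without changing its language. The error must therefore be allowed to depend on the grammar. We require that it not depend on the sentence. There are two natural goals: to find every possible tree, and to find a single tree consistent with them all.

**Definition 3.** A CFG $G_*$ for $L$ is *universal* if for every CFG $H$ with $\mathcal L(H)\subseteq L$ there is a $C$ such that every parse tree of $H$ is simulated with width $C$ by a parse tree of $G_*$.

**Definition 4.** A *parser* for $L$ assigns one bracketing to each sentence.

- It is *sound* if for every CFG $H$ for $L$ there is a $C$ such that no constituent of a parse tree of $H$ crosses more than $C$ brackets of the parser's output on that sentence.
- It is *complete* if all its outputs are parse trees of a single extended CFG for $L$.

Soundness is a worst case version of the crossing brackets measure (Black et al., 1991). Completeness says that whatever the parser leaves flat is finite-state. Each is trivial alone, since the flat parser is sound and the parser of any grammar is complete. If some parser has both properties, we say that *the strings of $L$ determine its trees*.

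The learner receives a *presentation*, an infinite sequence listing exactly the sentences of $L$. After each example it outputs a grammar and a parser.

## 5 Weak learning of substitutable languages

We use the following result of Clark and Eyraud (2007), in the form given by Clark (2013, Sections 5 and 8).

**Proposition 1.** *There is a polynomial time map from finite nonempty sets $D\subseteq\Sigma^+$ to CFGs $\hat G(D)$ with the following properties. The thickness of $\hat G(D)$ is at most the length of the longest string in $D$. If $L$ is substitutable and $D\subseteq L$, then $\mathcal L(\hat G(D))\subseteq L$. For every CFG $H$ for such an $L$ there is a set $\chi(H)\subseteq L$, of total length polynomial in the size and thickness of $H$, such that $\chi(H)\subseteq D\subseteq L$ implies $\mathcal L(\hat G(D))=L$.*

By removing unary productions we may take $\hat G(D)$ to be in Chomsky normal form (CNF). This grammar admits more and more trees as $D$ grows. The point of the next section is that one finite grammar already accounts for all of them.

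## 6 The syntactic structure of finitary languages

Fix a CFG $G$ in CNF and let $L=\mathcal L(G)$.

### 6.1 Basic strings

The *basic sets* of $G$ are the following, for $A,B\in N$:
$$\mathcal L(G,A),\qquad \{y\in\Sigma^+\mid A\overset{*}{\Rightarrow}By\},\qquad \{x\in\Sigma^+\mid A\overset{*}{\Rightarrow}xB\}.$$
The last two kinds are familiar from left corner parsing (Rosenkrantz and Lewis, 1970). A string is *basic* if it lies in a basic set. Sentences and their letters are basic, and the strings of any one basic set all fill a common context.

The first lemma holds for every context-free language.

**Lemma 2.** *A filler of a context of length $k$ is a concatenation of at most $\max(1,k)$ basic strings.*

*Proof.* Take a parse tree of $lur$. If $u$ is a constituent we are done. Otherwise $u$ is partitioned by the maximal constituents inside it. If one of these is a right child, its parent starts in $l$. If it is a left child, its parent ends in $r$.

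Fix one of the $|l|$ starting positions in $l$. The constituents that start there form a chain, each the left child of the next. Their right children are adjacent, and those inside $u$ concatenate to a string $y$ with $A\overset{*}{\Rightarrow}By$ for some $A,B$. So the right children form at most $|l|$ basic strings. Symmetrically, the left children form at most $|r|$. □

For the rest of Section 6 we assume that $L$ is finitary, except in the converse part of Theorem 1. Let $\mathcal B$ be the union of the classes of the basic strings. It is narrow.

Let $X\supseteq\mathcal B$ be a finite union of classes. The grammar $G(X)$ has the classes in $X$ as nonterminals and the classes of sentences as start symbols. Its productions are $[a]\to a$ for letters $a\in X$, and $[yz]\to[y][z]$ whenever $y,z,yz\in X$. We discard useless nonterminals. Each nonterminal derives only its own members, so the parse trees of $G(X)$ are exactly the binary bracketings of sentences with all brackets in $X$. These include the parse trees of $G$, so $\mathcal L(G(X))=L$.

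Choose a representative and a context $(l,r)$ for each class in $X$. Let $W$ be the set of all substrings, including $\lambda$, of the chosen representatives and of the strings $l$ and $r$. Define $X^\circ$ to be $X$ together with all $y\in\Sigma^+$ such that
$$syt\equiv xt'\in\mathrm{Sub}(L)\quad\text{for some } s,t,t'\in W,\ A\in N,\ x\in\mathcal L(G,A).$$
By Lemma 1, $X^\circ$ is a finite union of classes.

**Lemma 3.** *If $u_1,\dots,u_m\in X$ and $u_1\cdots u_m\in X$, then the sequence $u_1,\dots,u_m$ has a binary bracketing with all brackets in $X^\circ$.*

*Proof.* We may assume that the $u_i$ are the chosen representatives. Take a parse tree in $G$ of $lu_1\cdots u_mr$, where $(l,r)$ is the chosen context for the class of $u_1\cdots u_m$. For each constituent $x$, consider the set of $i$ such that $x$ contains the first letter of $u_i$. The nonempty sets of this form make up a binary bracketing of the sequence.

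Suppose the set for $x$ is $\{i,\dots,j\}$. Then $xt'=su_i\cdots u_jt$, where $s$ is a suffix of $u_{i-1}$ or of $l$, $t'$ is a suffix of $u_j$, and $t$ is a prefix of $r$. Hence $u_i\cdots u_j\in X^\circ$. □

### 6.2 Universal grammars

It is tempting to simulate a tree from the bottom up, using Lemma 3 at each level. But each use replaces $X$ by $X^\circ$, and the nonterminals grow without bound. Working from the top down with Lemma 2 also fails, because the cuts made for different constituents need not be compatible.

We shall instead cut only at selected constituents. We place them so far apart, in a distributional sense, that a cut made for one cannot enter the next. Between selected constituents only finitely many classes occur, and the following lemma deals with such stretches.

**Lemma 4.** *There is a narrow set $\mathcal E$, depending only on $G$, with the following properties.*

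1. *Every $e\in\mathcal E$ satisfies $ey\equiv y$ for some $y\in\mathrm{Sub}(L)$.*
2. *Let $X\supseteq\mathcal B\cup\mathcal E$ be a finite union of classes and let $F$ be narrow. Then there is a $c$ such that the following holds. Suppose that $u_1,\dots,u_m$ and $u_1\cdots u_m$ lie in $\mathcal B$, and that $u_i\cdots u_j\in F$ for all $i\le j$. Let $\mathcal T$ be a set of pairwise noncrossing intervals of this sequence. Then the sequence has a binary bracketing, with all brackets in $X^\circ$, such that every member of $\mathcal T$ is a concatenation of at most $c$ brackets.*

The proof is in the appendix. What matters is that $F$ affects only the constant $c$, and not the classes that are used.

**Theorem 1.** *A context-free language is finitary if and only if it has a universal grammar in which every nonterminal generates a subset of one congruence class. When it is finitary, $G(X^\circ)$ is universal for every finite union of classes $X\supseteq\mathcal B\cup\mathcal E$.*

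*Proof.* Suppose first that such a universal grammar exists. The fillers of a context $(l,r)$, if there are any, form a context-free language. Generate them from a nonterminal $A$ and add a start production $S\to lAr$. By universality every filler is a concatenation of boundedly many strings from finitely many classes. So the set of fillers is narrow.

Now let $L$ be finitary and $\mathcal L(H)\subseteq L$. Binarise the productions of $H$ using new nonterminals. This only adds brackets, so it suffices to simulate the trees of the binarised grammar. The strings derived from any one nonterminal fill a common context, so all constituents lie in a finite union of classes $M$.

Choose a representative and a context for each class in $M$, and let $k\ge1$ bound the lengths of these contexts. Let $K$ be the union of the classes that contain a concatenation of at most $k$ members of $\mathcal B$. Put
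$$K'=\{g\in\Sigma^+\mid gp\in K\text{ for some prefix } p \text{ of a chosen representative}\}.$$
Both sets are finite unions of classes, by Lemma 1.

Fix a binary parse tree $T$. For brackets $v'\subseteq v$, let $g(v,v')$ be the string from the start of $v$ to the start of $v'$. Call $v'$ *remote* from $v$ if $g(v,v')\notin K'\cup\{\lambda\}$. If $v$ is not a unit, its *frontier* consists of the maximal brackets properly inside $v$ that are units or are remote from $v$. The frontier partitions $v$.

*Step 1: $v$ is a concatenation of at most $k$ intervals in $\mathcal B$, each of which is a union of frontier brackets.*

Replace every remote frontier bracket by the representative of its class. The resulting string is congruent to $v$, so Lemma 2 cuts it into at most $k$ basic strings. Suppose that a cut falls strictly inside the representative of $v'$. The string before this cut lies in $K$. It is congruent to $g(v,v')p$, where $p$ is a prefix of that representative. Hence $g(v,v')\in K'$, which contradicts remoteness.

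So all cuts fall between frontier brackets. Undoing the replacements preserves the class of each part, which proves the claim.

Fix such a decomposition for each $v$, and call its parts the *pieces* of $v$. For the root and for units, which lie in $\mathcal B$, use a single piece. *Select* the root, and recursively select the frontier of every selected bracket that is not a unit. The *blocks* of such a bracket $v$ are the pieces of its frontier brackets. Every piece of $v$ is a concatenation of blocks.

*Step 2: all concatenations of consecutive blocks lie in a narrow set $F$ that is independent of $T$ and $v$.*

Let $v'$ be in the frontier of $v$, with parent $v''$ in $T$. By maximality $v''$ is not remote, so $g(v,v'')\in K'\cup\{\lambda\}$. The string $g(v,v')$ consists of $g(v,v'')$ followed by at most one bracket, which lies in $M$. A prefix of $v$ that ends with a piece of $v'$ consists of $g(v,v')$ followed by at most $k$ members of $\mathcal B$.

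So the prefixes of $v$ that end with a block lie in a fixed narrow set $Q$. A concatenation $y$ of consecutive blocks satisfies $xy\in Q$ for some $x\in Q\cup\{\lambda\}$. Lemma 1 now gives $F$.

*Step 3: the simulating tree.*

For each selected $v$ that is not a unit, and each piece $P$ of $v$, apply Lemma 4 to the blocks in $P$. Take for $\mathcal T$ the nonempty intersections of $P$ with those brackets of $T$ that are unions of frontier brackets of $v$.

Let $U$ be the union of all the resulting bracketings. The root is a piece, each piece is bracketed down to its blocks, and each block is a piece of a smaller selected bracket. So $U$ is a binary bracketing of the sentence, with all brackets in $X^\circ$. It is therefore a parse tree of $G(X^\circ)$.

Let $t$ be a bracket of $T$, and $v$ the smallest selected bracket containing it. If $t=v$, then $t$ is a concatenation of at most $k$ pieces, and these are brackets of $U$. Otherwise $t$ is a union of frontier brackets of $v$, and it meets each piece of $v$ in a concatenation of at most $c$ brackets of $U$. So $U$ simulates $T$ with width $kc$. □

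In Clark's setting, each nonterminal of an arbitrary grammar can be assigned the prime decomposition of its class. The following is the analogue here, and it does not need finitely many primes.

**Corollary 1.** *Let $G_*=G(X^\circ)$ be as in Theorem 1, and let $\mathcal L(H)\subseteq L$. The nonterminals of $H$ can be split into finitely many copies, and each copy assigned a sequence of nonterminals of $G_*$, so that every parse tree of $H$ lifts to the split grammar and every split production is sent to a derivation of $G_*$.*

*Proof.* Given a parse tree of $H$, take a tree $U$ that simulates it with width $C$. Annotate each node with the sequence of classes of the maximal brackets of $U$ inside it. There are at most $C$ of these. Every maximal bracket inside a child lies in a maximal bracket inside its parent. So the parent's sequence derives the concatenation of its children's sequences. Keep the annotated productions that arise in this way. □

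**Corollary 2.** *If in addition $L$ has no infinite regular subset, then the tree of $H$ and the tree of $G_*$ can be taken to simulate each other with bounded width.*

*Proof.* Distinct prefixes $x$ and $xy$ of a bracket cannot be congruent, since $y$ could then be iterated. So in the proof of Theorem 1 a selected bracket has at most $q$ blocks, and hence at most $q$ frontier brackets, where $q$ is the number of classes meeting $Q$. Each bracket of $U$ is thus a concatenation of at most $q^2$ brackets of $T$. Each bracket added by binarisation is a concatenation of boundedly many original constituents. □

## 7 Algorithms for learning trees

We first define a parser from any CFG $G$ in CNF. It parses with $G$, and then thins out the brackets wherever another grammar might disagree with them. Call two nested intervals $v\subsetneq u$ *tied* if they share an endpoint, or if some basic interval crosses both of them.

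**Algorithm 1** (the parser $U_G$). *Input:* a sentence $w$.

1. Compute a parse tree $T$ of $w$ in $G$, and all the basic intervals of $w$.
2. Keep the root and the units.
3. Visit the other brackets of $T$ from the top down. Keep $v$ unless it is tied to the smallest kept bracket that properly contains it.
4. Output the kept brackets.

Every basic set has a CFG of polynomial size, so the algorithm runs in time polynomial in $|w|$ and the size of $G$.

The learner for substitutable languages uses the set
$$\mathcal E'=\{e\in\Sigma^+\mid ea\equiv a\text{ for some letter }a\in\mathrm{Sub}(L)\}.$$
In a substitutable language this is a union of at most $|\Sigma|$ classes. It contains $\mathcal E$: if $ey\equiv y\in\mathrm{Sub}(L)$ and $y$ begins with $a$, then $ea$ and $a$ share a context.

**Algorithm 2** (the learner). *Input:* a finite sample $D$.

1. Let $G$ be $\hat G(D)$, in CNF.
2. Compute representatives of the classes in $X=\mathcal B\cup\mathcal E'$ and in $X^\circ$, as in Section 8.3.
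3. Output the grammar $G(X^\circ)$ and the parser $U_G$.

## 8 Analysis

We show that the parser is sound and maximal, determine when it is complete, and then bound the time and data used by the learner.

### 8.1 Soundness and maximality

**Theorem 2.** *Let $G$ be any CFG in CNF, and $w$ a sentence of $L=\mathcal L(G)$.*

1. *An interval of $w$ that fills some context of length $k$ crosses fewer than $4\max(1,k)$ brackets of $U_G(w)$. In particular $U_G$ is sound.*
2. *Let $V$ be a bracketing of $w$ in which every basic interval crosses at most $C$ brackets. If $v$ is a child of $u$ in $U_G(w)$, then $V$ has at most $3C+2$ brackets $x$ with $v\subsetneq x\subseteq u$. Each letter lies in at most $4C+2$ times as many brackets of $V$ as of $U_G(w)$.*
3. *If $L$ is finitary, the outputs of any sound parser satisfy the hypothesis of (2), with $C$ independent of $w$.*

*Proof.* (1) By Lemma 2 the interval $[p,q]$ consists of $m\le\max(1,k)$ basic parts. The kept brackets $[b,d]$ with $p<b<q<d$ are nested. Suppose that two of them, $v\subsetneq u$, start at the same position or strictly inside the same part. The smallest kept bracket properly containing $v$ lies inside $u$, so it starts there too. It is then tied to $v$, which is impossible.

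So there are at most $2m-1$ such brackets, and likewise on the other side. Soundness follows because the strings derived from any one nonterminal of $H$ fill a fixed context.

(2) Let $v'$ be the parent of $v$ in $T$, and $s$ its other child. Both are basic. If $v\subsetneq x\subseteq u$, then $x$ crosses $v'$, or $x\subsetneq v'$ and $x$ crosses $s$, or $v'\subseteq x\subseteq u$. The first two cases account for at most $2C$ brackets.

In the third case, if $v'=u$ there is at most one bracket. Otherwise $v'$ was discarded, so it is tied to $u$.

- If a basic interval crosses both $v'$ and $u$, it crosses every $x$ between them. There are at most $C$ such $x$.
- If $v'=[a,b]$ and $u=[a,d]$, then $[b,d]$ is basic. It crosses every $x$ strictly between them, so there are at most $C+2$. A shared right endpoint is symmetric.

This gives the bound $3C+2$. Now let $u_0\subsetneq\dots\subsetneq u_n$ be the brackets of $U_G(w)$ that contain a given letter. A bracket $x$ of $V$ containing that letter crosses some $u_i$, or equals $u_0$, or satisfies $u_{i-1}\subsetneq x\subseteq u_i$ for some $i$. The total is at most $C(n+1)+1+(3C+2)n\le(4C+2)(n+1)$.

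(3) Apply Lemma 3 to the sequence consisting of a basic interval and the individual letters outside it. This shows that every basic interval of every sentence is a constituent of some parse tree of $G(\mathcal B^\circ)$. Soundness against this one grammar gives $C$. □

If $G'$ is another CNF grammar for $L$, part (1) shows that $U_{G'}$ satisfies the hypothesis of part (2) with a constant $C$. So for every context-free language the parser is independent of the grammar, up to constants in the sense of (2).

### 8.2 Completeness

For a set $X$ of strings define its set of *overlaps*,
$$O(X)=\{y\in\Sigma^+\mid xy\in X,\ yz\in X\text{ and }xyz\in\mathrm{Sub}(L)\text{ for some }x,z\in\Sigma^+\}.$$

**Theorem 3.** *Let $G$ be a CFG in CNF for a finitary language $L$. The following are equivalent.*

1. *The strings of $L$ determine its trees.*
2. *$O(X)$ is narrow for every narrow set $X$.*
3. *$O(\mathcal B)$ is narrow.*
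4. *The parser $U_G$ is complete.*

*Proof.* Clearly (2) implies (3), and (4) implies (1) by Theorem 2.

*(1) implies (2).* Take a sound and complete parser. We may assume that $X\supseteq\mathcal B$ is a finite union of classes. By Lemma 3, every interval of a sentence that lies in $X$ is a constituent of some parse tree of $G(X^\circ)$. So it crosses at most $C$ of the parser's brackets, for a fixed $C$.

Let $y\in O(X)$, and parse a sentence containing the corresponding $xyz$. A bracket that crosses $y$ crosses $xy$ or $yz$, so at most $2C$ brackets cross $y$. Group the maximal brackets inside $y$ by their parents. At most one of these parents contains $y$, and the others cross it. Hence $y$ is a concatenation of at most $2C+1$ runs of consecutive siblings.

Fix a finite automaton for the right hand sides of each nonterminal of the extended CFG. Runs that are read between the same two states of the same automaton can replace one another in a parse tree, so they fill a common context. The set of all runs is therefore narrow, and so is $O(X)$.

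*(3) implies (4).* Let $u$ be a bracket of $U_G(w)$. We claim that the prefixes of $u$ ending at a boundary between two of its children lie in a fixed narrow set $Q$.

Such a boundary separates the two children of some bracket $v$ of $T$. Either $v=u$, or $v$ was discarded and is tied to $u$. Write $u=gvg'$. The prefix is $g$ followed by the left child of $v$, so it suffices to show that $g$ is empty or lies in a fixed narrow set. We use Lemma 1 in each remaining case.

- If $g'=\lambda$, then $gv=u$ with $u,v\in\mathcal B$.
- If a basic interval crosses both $u$ and $v$ on the left, its intersections $y$ with $u$ and $y'$ with $v$ lie in $O(\mathcal B)$, and $gy'=y$.
- If it crosses both on the right, the same argument confines $g'$ to a narrow set, and $gvg'=u$.

This proves the claim. Enlarge $Q$ to a finite union of classes. Form an extended CFG whose nonterminals are the classes in $\mathcal B$ and whose start symbols are the classes of sentences. Its productions are $[a]\to a$, and $Y\to Y_1\cdots Y_m$ whenever $m\ge2$, $Y_1\cdots Y_m\subseteq Y$, and $Y_1\cdots Y_i\subseteq Q$ for all $i<m$.

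The right hand sides form regular sets, since an automaton can track the class of the prefix. The grammar generates only sentences, and every $U_G(w)$ is one of its parse trees. □

**Proposition 2.** *Given a CFG whose language is substitutable, it is decidable whether the conditions of Theorem 3 hold.*

The proof is in the appendix.

### 8.3 Running time and characteristic set

**Theorem 4.** *Algorithm 2 runs in time polynomial in the total length of $D$. Let $H$ be any CFG whose language $L$ is substitutable, and let $\chi(H)\subseteq D\subseteq L$. Then the output grammar is universal for $L$. The output parser is sound, it is maximal in the sense of Theorem 2, and it is complete whenever any sound parser for $L$ is complete.*

*Proof.* By Proposition 1, $\mathcal L(G)=L$. The claims about the output follow from Theorems 1–3, once we show how to compute $G(X^\circ)$.

We use two subroutines. One finds a shortest context that a given string $u$ fills. The other finds a shortest filler of a given context $(l,r)$. Either may report that there is none. Both work by intersecting $G$ with a finite automaton and computing a shortest string, so they take polynomial time provided that the answer has polynomial length.

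To bound this length, take a parse tree of a suitable sentence. Mark the letters of $u$ in the first case, and the letters of $l$ and $r$ and one letter of the filler in the second. If $m$ letters are marked, their ancestors form at most $2m-1$ chains of nodes with the same marked descendants. Excise repeated nonterminals within each chain, and replace each subtree without marks by one with a shortest yield. The sentence keeps the required form, and its length is at most $m+2m|N|\theta$, where $\theta$ is the thickness of $G$.

In a substitutable language a context has at most one class of fillers. So the subroutines let us name a class by a context, and test congruence by parsing. Let $w_A$ be a shortest string in $\mathcal L(G,A)$, and $(l_A,r_A)$ a context that it fills.

- The nonempty basic sets are found by a reachability test. Their classes are the fillers of the contexts $(l_A,r_A)$, $(l_Aw_B,r_A)$ and $(l_A,w_Br_A)$ respectively.
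- The classes in $\mathcal E'$ are the fillers of the contexts $(l,ar)$, where $(l,r)$ is one context for the letter $a$.
- The further classes in $X^\circ$ are the fillers of the contexts $(ls,tr)$, where $s,t,t'\in W$ and $(l,r)$ is one context for $w_At'$.

These are polynomially many classes, with representatives of polynomial length. The productions and start symbols are then found by congruence and membership tests. The same steps take polynomial time on every sample, whether or not $G$ is yet correct. □

To obtain convergence to a single output, rerun the algorithm only when the sample contains a string that the current $G$ does not generate. While $\mathcal L(G)\ne L$ this eventually happens, and the first rerun after $\chi(H)$ has appeared is the last.

Algorithm 1 needs nothing but a weakly correct grammar. It can therefore be attached to any weak learner that outputs CFGs, such as that of Yoshinaka (2008).

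## 9 Examples

### 9.1 A language whose strings determine its trees

Let $L=\{a^ncb^n\mid n\ge0\}$. A subset of $\mathrm{Sub}(L)$ is narrow exactly when some $k$ bounds both the lengths of its strings without $c$ and the values $|i-j|$ for its strings $a^icb^j$.

Suppose $xy$ and $yz$ lie in such a set and $xyz\in\mathrm{Sub}(L)$. If $y$ does not contain $c$, then one of $xy$ and $yz$ does not, so $|y|\le k$. If $y=a^icb^j$, then $xy$ gives $i-j\le k$ and $yz$ gives $j-i\le k$. So overlaps are narrow, and the learned parser is sound and complete.

### 9.2 Infinitely many primes

Clark (2013) shows that $\{c^iba^ib\mid i>0\}\cup\{c^ide^id\mid i>0\}$ is substitutable but has infinitely many primes, so that his canonical grammar is not defined. It still has a finite universal grammar, and Algorithm 2 learns one.

### 9.3 A language whose strings do not determine its trees

Let $L$ consist of the nonempty strings with equally many $a$'s and $b$'s, which Clark's algorithm learns. Taking $x=z=a^n$ and $y=b^n$ shows that $O(L)$ contains every $b^n$ with $n\geq1$. These strings are pairwise noncongruent. Hence no parser for this language, learned or otherwise, is both sound and complete.

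### 9.4 A deterministic language with no universal grammar

Some hypothesis is needed for a universal grammar to exist at all. Suppose that $L=\{a^ib^j\mid i,j\ge1,\ i\ne j\}$ had one. We may put it in CNF, with $n$ nonterminals say. Let $d=(n2^n)!$.

Take a right linear grammar for the sentences with $j-i\equiv d\pmod{d+1}$. It makes $b^{i+d}$ a constituent of $a^ib^{i+d}$. So the universal grammar has a tree in which $b^{i+d}$ is a concatenation of at most $C$ constituents, with $C$ independent of $i$.

In this tree the nodes that span both letters form a path. At most $C$ of them have a right child spanning only $b$'s, and the $a$'s are covered by left children hanging off the path. If one of those children is longer than $2^n$, it contains a pump of at most $2^n$ $a$'s. Otherwise, for large $i$, the path has $n+1$ consecutive nodes at which it continues to the right. Two of these share a label, giving a pump of at most $n2^n$ $a$'s.

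In either case the length of the pump divides $d$. So the grammar generates $a^{i+d}b^{i+d}$, a contradiction.

## 10 Discussion

Universality gives a reason to prefer one grammar to the others that does not depend on a measure of size: every other analysis is a bounded regrouping of one of its own. Theorem 1 also locates the limit of using congruence classes as nonterminals for this purpose. Finiteness of the set of primes is not needed. What is needed, and suffices, is that each context accept finitely many classes.

The guarantees are asymptotic. They say little about short sentences, and we have not proved a polynomial bound on the width in Theorem 1. The universal grammar is in general ambiguous, and it does not tell us which of its trees corresponds to the target's. The parser supplies the part that can be known, and Theorem 3 says when the remainder is finite-state.

Two questions remain open here. Clark's canonical grammars are non-terminally separated (NTS). We do not know whether every substitutable context-free language has a universal NTS grammar, which would imply the conjecture of Clark and Eyraud (2007) that these languages are all NTS. We have also treated only continuous constituents. An account of displacement would need an analogue of Theorem 1 for multiple context-free grammars.

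## Appendix

We prove Lemma 4 and Proposition 2. Throughout, $L=\mathcal L(G)$ is finitary and $G$ is in CNF.

Choose a representative for each class in $\mathcal B$. Let $Y$ be the set of $y\in\Sigma^+$ such that $sy\in\mathcal B$ for some suffix $s$ of a representative. Define
$$\mathcal E=\{e\in\Sigma^+\mid ey\equiv y\text{ for some }y\in Y\}.$$
By Lemma 1, both sets are finite unions of classes. Part (1) of Lemma 4 holds by definition.

**Lemma 5.** *Let $u_1,\dots,u_m\in\mathcal B$, and suppose that $u=u_1\cdots u_m\in\mathrm{Sub}(L)$ and $uu\equiv u$. Then for some $1\le i\le m$, the strings $p=u_1\cdots u_i$ and $q=u_{i+1}\cdots u_m$ satisfy $qup\in\mathcal E$.*

*Proof.* We may assume that the $u_i$ are representatives. All powers of $u$ fill a common context. By Lemma 2, some power has a basic substring of length at least $2|u|$. This substring has the form $squx$, where $s$ is a nonempty suffix of some $u_i$ and $q=u_{i+1}\cdots u_m$. So $y=qux\in Y$, and $(qup)y=quuux\equiv y$. □

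We use the factorisation forest theorem (Simon, 1990). It states that for every morphism from a free semigroup $\Delta^+$ to a finite semigroup there is an $h$ with the following property. Every word has a bracketing of height at most $h$ in which, whenever a bracket has more than two children, all its children map to the same idempotent.

**Proof of Lemma 4(2).** Assume that $F$ is a finite union of classes, and let $\Delta$ be the set of classes in $\mathcal B$. Call $\alpha\in\Delta^+$ *tame* if the product of each nonempty contiguous subsequence lies in $F$. The *profile* of a tame $\alpha$ consists of the class of its product, together with the set of pairs of classes obtained by splitting $\alpha$ into two nonempty parts.

Identify tame words that have the same profile, and identify all words that are not tame. The profiles of $\alpha$ and $\beta$ determine whether $\alpha\beta$ is tame, and if so they determine its profile. So this is a congruence of finite index. Take the bracketing that Simon's theorem gives for the tame word $[u_1]\cdots[u_m]$, and call its brackets *nodes*.

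Call an interval $J$ of the sequence *$c$-good* if it can be partitioned into at most $c$ intervals in $X$, each with a binary bracketing in $X^\circ$, so that for every $I\in\mathcal T$ the set $I\cap J$ is empty or a concatenation of at most $c$ of these brackets. We have four facts.

- **(a)** A single term is $1$-good.
- **(b)** The concatenation of a $c$-good and a $c'$-good interval is $(c+c')$-good.
- **(c)** If $J\in X$ is $c$-good, the partition can be taken to have one part. This follows by applying Lemma 3 to the parts.
- **(d)** If $J=J_1\cdots J_n$, each $J_i$ is $c$-good, and $J_i\cdots J_j\in X$ for all $i\le j$, then $J$ is $(2c+1)$-good.

To prove (d), give each $J_i$ a single bracketing by (c). For $I\in\mathcal T$, let its *core* be the union of the $J_i$ that it contains. The nonempty cores are pairwise noncrossing, so they extend to a binary bracketing of $J_1,\dots,J_n$. All its brackets lie in $X$. Finally, $I\cap J$ consists of the core and of parts of at most two further $J_i$.

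We now show by induction that every interval inside a node of height at most $h$ is $c_h$-good, where $c_0=1$ and $c_{h+1}=12c_h+1$. Leaves and nodes with two children are covered by (a) and (b).

Suppose that the children $\alpha_1,\dots,\alpha_n$ of a node all map to the same idempotent. They are tame, so their products are all congruent to a string $u$ with $uu\equiv u$. Lemma 5 gives a cut of $\alpha_1$ into $p$ and $q$ with $qup\in\mathcal E$. The children have equal profiles, so each has a cut into parts congruent to $p$ and $q$. If $q$ is empty, this is the cut at its right end.

Make these cuts in $\alpha_1,\alpha_3,\alpha_5,\dots$. The interval between any two cuts contains a whole child, so it is congruent to $qup$ and lies in $X$.

The cuts divide any interval $J$ inside the node into an initial part, some segments between consecutive cuts, and a final part, any of which may be absent. Each of these meets at most three children, so it is $3c_h$-good by (b). By (d), the middle segments together are $(6c_h+1)$-good. So $J$ is $(12c_h+1)$-good, which completes the induction.

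The height is bounded in terms of $G$ and $F$ alone. Applying (c) to the whole sequence proves the lemma. □

**Proof of Proposition 2.** Since $L$ is substitutable, each basic set lies in one class. Let $\tau\ge1$ bound the lengths of the shortest strings of the nonempty basic sets. Call a nonempty string *reduced* if it has no basic substring whose length lies in $(\tau,2\tau]$. The reduced strings form a computable regular set.

Every basic string of length at least two is a concatenation of two basic strings. Indeed, a derivation $A\overset{*}{\Rightarrow}By$ or $A\overset{*}{\Rightarrow}xB$ can be split at an intermediate node of the path from $A$ to $B$. If there is no such node, or the basic set is $\mathcal L(G,A)$, the string is the yield of one nonterminal and can be split at the top production. Repeatedly taking the longer part shows that a reduced string has no basic substring longer than $\tau$.

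A shortest string of any class is reduced. By Lemma 2, each class has only finitely many reduced strings. As $O(\mathcal B)$ is a union of classes, it is narrow if and only if it contains finitely many reduced strings.

*Claim.* For regular sets $R_1,R_2$, the reduced strings $y$ such that $lyr\in L$ for some $l\in R_1$ and $r\in R_2$ form an effectively regular set.

Write $l,y,r$ over three disjoint copies of the alphabet. Use the product construction to obtain a grammar for these sentences, in which each nonterminal also records which of the three parts it meets. A nonterminal that meets only $y$ generates only reduced basic strings, so it can be replaced by finitely many strings. Now erase $l$ and $r$, and the nonterminals that meet only one of them.

Nonterminals that meet just $l$ and $y$ are left with left linear productions among themselves. Those that meet just $y$ and $r$ are left with right linear ones. Those that meet all three parts lead to one another only through unary productions. So the language is a finite union of products of regular sets, which proves the claim.

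Fix classes $X_1,X_2\subseteq\mathcal B$ and a string $u\in X_1$. As in Section 8.3, each of these classes is the set of fillers of a computable context, and so is effectively context-free. By the claim, the following sets are effectively regular:
$$Z_1=\{y\text{ reduced}\mid xy\in X_1\text{ for some }x\in\Sigma^+\},\qquad Z_2=\{z\text{ reduced}\mid uz\in\mathrm{Sub}(L)\}.$$
In the definition of an overlap we may take $z$ to be reduced, and if $xy\in X_1$ then $xyz\equiv uz$. So the reduced members of $O(\mathcal B)$ form the union, over $X_1$ and $X_2$, of the sets
$$Z_1\cap\{y\mid yz\in X_2\text{ for some }z\in Z_2\}.$$
This union is effectively context-free, so its finiteness is decidable. □
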